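# Distributed dynamic speed scaling without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network of data centers can lower its electricity bill by repeatedly passing load to neighbors with smaller marginal cost. Stanojevic and Shorten proved that this rule converges for strictly convex costs on a fixed graph. The cost of a cluster that switches whole processors on and off, however, is neither convex nor differentiable. We remove both requirements, keeping only a range condition on the marginal costs, an upper bound on their slopes, and a bound on the gain. The loads converge to a single allocation whenever the network is connected at infinitely many times. If it is connected only over consecutive windows of lengths $B_k$, convergence is guaranteed for all Lipschitz marginal costs if and only if $\sum_k1/B_k=\infty$. For $N$ nodes connected at every step, the marginal costs differ by more than $\varepsilon$ in only $O(\varepsilon^{-2+1/N})$ steps, which improves on the classical $O(\varepsilon^{-2})$. For piecewise monotone marginal costs this drops to the optimal order $1/\varepsilon$. On such networks convergence is exponential at every nondegenerate limit, and this contains the original theorem. Without convexity the limit is stationary but need not be optimal.

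## I. Introduction

Cloud services run on clusters whose electricity prices and power curves differ, so the cost of a request depends on where it is served. Stanojevic and Shorten [1] exploit this with a rule called Implicit Distributed Coordination (IDC): every link carries an amount of load proportional to the difference between the marginal costs at its ends. Their Theorem 1 states that, for a small gain, the loads converge and the marginal costs equalize exponentially fast.

The proof in [1] inverts the marginal costs and shows that their ranges form nested intervals. Both steps need convexity, and the power model of [1] is convex only if the number of active processors is treated as a real number. In this paper we show that the same algorithm converges without convexity, and we bound how long it takes.

### A. Problem formulation

There are $N\ge2$ clusters. Cluster $i$ carries a load $D_i$ at cost $h_i(D_i)$. The aim is to reduce $V=\sum_ih_i(D_i)$ while keeping $\sum_iD_i=D$. We assume that $h_i$ is an indefinite integral of a function $\varphi_i$, and we call $q_i(t)=\varphi_i(D_i(t))$ the *price* at node $i$. IDC with time-varying gains is the recursion

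$$D_i(t+1)=D_i(t)+\delta_i(t),\qquad \delta_i(t)=\sum_{j\ne i}w_{ij}(t)\,\big(q_j(t)-q_i(t)\big),\tag{1}$$

started from an allocation with total $D$. The graph $G(t)$ joins $i$ and $j$ when $w_{ij}(t)+w_{ji}(t)>0$. We write

$$M(t)=\max_iq_i(t),\qquad m(t)=\min_iq_i(t),\qquad s(t)=M(t)-m(t).$$

The following assumptions hold throughout.

**(A1)** There are numbers $q_-<q_+$ and intervals $I_i=[a_i,b_i]\ni D_i(0)$ such that $q_-=\varphi_i(a_i)\le\varphi_i(x)\le\varphi_i(b_i)=q_+$ for $x\in I_i$.

**(A2)** There are $u_i>0$ such that $\varphi_i(y)-\varphi_i(x)\le u_i(y-x)$ for $x<y$ in $I_i$.

**(A3)** There are $\eta,\sigma>0$ such that every $w_{ij}(t)$ is zero or at least $\eta$, and

$$\sum_jw_{ij}(t)=\sum_jw_{ji}(t)\le\frac{1-\sigma}{u_i}.$$

Thus $\varphi_i$ may be flat, decrease, oscillate infinitely often, or jump downward.

*Comment 1:* In [1] the graph is fixed, undirected and connected, with degrees $d_i$ and gain $\eta$ on each edge. Each $\varphi_i$ is increasing and has a differentiable inverse $g_i$. Unless $s(0)=0$, (A1) and (A2) then hold with $[q_-,q_+]=[m(0),M(0)]$, $I_i=g_i([q_-,q_+])$ and $1/u_i=\inf_{[q_-,q_+]}g_i'$. The gain condition of [1] is $\eta\le1/(2\max_iu_i\max_id_i)$, whereas (A3) asks only for $\eta<1/\max_i(u_id_i)$.

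### B. Our contributions

Under (A1)–(A3) we prove the following.

- The extreme prices converge for every sequence of graphs. If $G(t)$ is connected infinitely often, all loads converge and all prices have a common limit (Theorem 1).
- For Lipschitz $\varphi_i$, connectivity over windows of lengths $B_k$ guarantees convergence exactly when $\sum_k1/B_k=\infty$ (Theorem 1 and Proposition 2).
- If every $G(t)$ is connected, then $s(t)>\varepsilon$ in at most $O(\varepsilon^{-2+1/N})$ steps, and in at most $O(1/\varepsilon)$ steps for piecewise monotone $\varphi_i$ (Theorem 2). The constants can grow exponentially with $N$.
- If every $G(t)$ is connected, convergence is exponential in three situations. These cover the setting of [1] and the integer-processor cost of Section II (Theorem 3).

### C. Related work

Recursion (1) goes back to the center-free method of Ho, Servi and Suri [2]. For convex costs, rates are known on fixed graphs [3] and, for closely related rules, on time-varying graphs [4], [5]. Accelerated methods for strongly convex costs appear in [6], [7]. We claim no faster rate in that setting.

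For nonconvex costs with Lipschitz gradients and Hessians, Qin and Pu [8] give stationarity guarantees for this iteration and add noise to escape saddle points. General results on convergence of descent methods to a single point assume a Łojasiewicz-type inequality [9], [10], and such convergence can fail for smooth functions [9]. The usual descent argument bounds the number of steps with gradient larger than $\varepsilon$ by $O(\varepsilon^{-2})$. This is essentially tight for steepest descent on general smooth functions [11].

The closest convergence result we know is due to Pego [12], with a corrected and simpler proof by Park and Pego [13]. It concerns the flow $\dot x_i=-f(x_i)+\sum_j\mu_jf(x_j)$, where $\mu$ is a probability vector and $f$ is locally Lipschitz and piecewise $C^1$. For equal weights this is the continuous-time analogue of (1) with identical nodes on a fixed complete graph. The proof in [13] uses a gradient inequality near a curve of equilibria. We use a different argument, which handles discrete time, distinct discontinuous nonlinearities and changing graphs, and which gives uniform step counts.

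Several ingredients come from work on phase transitions.

- Our Lyapunov functions are the threshold members of a known family of entropies; see [14], [15] and, for lattices, [16].
- Lemma 2 is in the spirit of the cell entropy inequality of Crandall and Majda [17], although (1) is not a monotone scheme.
- Conditions like (A1) and (A2) occur in [13] and [18], respectively.
- Proposition 2 borrows the idea of slow drift along a line of equilibria from the infinite-dimensional examples in [13].

The new observation is that, for almost every threshold, the entropy can take only finitely many values while all prices lie below that threshold.

## II. The cost of one cluster

Take the cubic power law of [1], with idle power $\gamma\in(0,3/7]$. This range includes the value $\gamma=0.1$ used there. By Jensen's inequality, $k$ active processors serve a load $x\le k$ most cheaply by sharing it equally, at power

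$$F_k(x)=k\gamma+(1-\gamma)x^3/k^2.$$

A cluster of $P$ processors therefore consumes $\bar f(x)=\min\{F_k(x):k\in\mathbb N,\ x\le k\le P\}$ for $0<x\le P$. For $1\le k<P$, we have $F_k(x)\le F_{k+1}(x)$ exactly when $x\le x_k$, where

$$x_k^3=\frac{\gamma}{1-\gamma}\cdot\frac{k^2(k+1)^2}{2k+1}.$$

The $x_k$ increase with $k$. Also $x_k\le k$, because $\gamma/(1-\gamma)\le3/4$ and $3(k+1)^2\le4k(2k+1)$. Setting $x_0=0$ and $x_P=P$, we get $\bar f=F_k$ on $(x_{k-1},x_k]$. At each $x_k$ with $1\le k<P$, the derivative drops by the factor $k^2/(k+1)^2$.

As in [1], let $h_i(x)=\nu_i\bar f_i(x)-\theta\log x-\theta\log(P_i-x)$, with energy price $\nu_i>0$ and barrier weight $\theta>0$. Let $\varphi_i$ be its left derivative. On each piece, $\varphi_i$ is smooth with positive slope. It tends to $-\infty$ at $0$ and to $+\infty$ at $P_i$. So for $-q_-$ and $q_+$ large enough, (A1) holds with $a_i$ in the first piece and $b_i$ in the last. We have shown:

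**Proposition 1:** *These costs satisfy (A1) and (A2) for every initial allocation with $0<D_i(0)<P_i$. Between finitely many downward jumps, the slope of $\varphi_i$ on $I_i$ is bounded below by a positive constant. If $P_i\ge2$, then $h_i$ is neither convex nor differentiable.*

## III. Load balancing across clusters

### A. Convergence of IDC

Write $V(t)=\sum_ih_i(D_i(t))$ and $Q(t)=\sum_{i,j}w_{ij}(t)(q_j(t)-q_i(t))^2$. The equality in (A3) gives

$$\sum_{i,j}w_{ij}(t)(z_j-z_i)=0\qquad\text{for all }z\in\mathbb R^N.\tag{2}$$

We begin with feasibility and the standard descent estimate.

**Lemma 1:** *For all $t$ we have $D_i(t)\in I_i$, $\sum_iD_i(t)=D$, and*

$$\sum_iu_i\delta_i(t)^2\le(1-\sigma)Q(t),\qquad V(t)-V(t+1)\ge\frac\sigma2Q(t).\tag{3}$$

*In particular $\sum_tQ(t)<\infty$. If $G(t)$ is connected, then $Q(t)\ge\eta s(t)^2/N$.*

*Proof:* The total load is conserved by (2). Suppose that $D_j(t)\in I_j$ for all $j$. Then (A1)–(A3) give $\delta_i\le(q_+-q_i)/u_i\le b_i-D_i(t)$, and in the same way $\delta_i\ge a_i-D_i(t)$. Hence $D_i(t+1)\in I_i$.

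The first part of (3) follows from the Cauchy–Schwarz inequality and (A3). Integrating (A2) gives

$$h_i(y)\le h_i(x)+\varphi_i(x)(y-x)+\tfrac12u_i(y-x)^2,\qquad x,y\in I_i.\tag{4}$$

Applying (2) to $z_i=q_i^2$ shows that $\sum_iq_i\delta_i=-Q/2$. Together with (4), this proves the second part of (3). Summability follows because $V$ is bounded on $\prod_iI_i$. For the last claim, apply Cauchy–Schwarz along a path from a highest price to a lowest one. ■

We say that the network is *connected over windows $(B_k)$* if time splits into consecutive windows of lengths $B_1,B_2,\dots$ and the union of the graphs in each window is connected.

**Theorem 1:** *Under (A1)–(A3), the sequences $M(t)$ and $m(t)$ converge. Suppose in addition that one of the following holds:*

*(a) $G(t)$ is connected for infinitely many $t$;*

*(b) each $\varphi_i$ is Lipschitz on $I_i$, and the network is connected over windows with $\sum_k1/B_k=\infty$.*

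*Then there are numbers $D_1^*,\dots,D_N^*$ and $q^*$ such that, for every $i$,*

$$\lim_{t\to\infty}D_i(t)=D_i^*,\qquad\lim_{t\to\infty}q_i(t)=q^*.$$

*Proof:* See Appendix A. ■

*Comment 2:* The limit is stationary in the sense that $q^*$ is the value, or a one-sided limit, of every $\varphi_i$ at $D_i^*$. For convex costs it is therefore a minimizer. For nonconvex costs it need not be, since (1) never leaves an allocation with equal prices.

### B. Speed of convergence

Let $T(\varepsilon)$ be the number of times $t$ with $s(t)>\varepsilon$. Put

$$W=q_+-q_-,\qquad R=\sum_i(b_i-a_i),\qquad A=2\sum_iu_i(b_i-a_i).$$

On connected graphs, Lemma 1 alone gives $T(\varepsilon)=O(\varepsilon^{-2})$. The next theorem lowers the exponent, uniformly over the costs.

**Theorem 2:** *Assume (A1)–(A3), and let every $G(t)$ be connected.*

*(i) For all $\varepsilon>0$ we have $T(\varepsilon)\le C\varepsilon^{-2+1/N}$, where $C$ depends only on $N,\sigma,\eta,W,R,A$.*

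*(ii) If each $I_i$ splits into at most $p$ intervals on which $\varphi_i$ is monotone, then*

$$T(\varepsilon)\le6N^2\Big(W+\frac{18NR}{\sigma\eta}\Big)\frac{p^{N-1}}{\varepsilon}.$$

*Proof:* See Appendix B. ■

*Comment 3:* As a uniform bound, (ii) has the best possible order in $\varepsilon$. Take two nodes with $I_i=[0,3]$ and gain $\eta<1$. Let each $\varphi_i$ rise from $-1$ to $1$ with slope one, except for a flat part of length one. Put the flat parts at heights $\varepsilon$ and $-\varepsilon$. Crossing them takes about $1/(2\eta\varepsilon)$ steps, each with $s(t)=2\varepsilon$.

We call the convergence *exponential* if $s(t)+\max_i|D_i(t)-D_i^*|\le\theta_1e^{-\theta_2t}$ for some $\theta_1,\theta_2>0$. Unless specified, these constants may depend on the trajectory. By *pieces* we mean the open intervals left when finitely many break points, including $a_i$ and $b_i$, are removed from $I_i$.

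**Theorem 3:** *Assume (A1)–(A3), and let every $G(t)$ be connected. The convergence is exponential in each of the following cases.*

*(i) Each $\varphi_i$ has a derivative $\kappa_i\neq0$ at $D_i^*$, and $\sum_i1/\kappa_i\ne0$.*

*(ii) On each piece, $\varphi_i$ is $C^1$ with nonvanishing derivative of either sign, and $D$ lies outside a set of measure zero that depends only on the costs.*

*(iii) For some $\mu>0$, every $\varphi_i(x)-\mu x$ is nondecreasing on each piece. Here $D$ is arbitrary, and one may take $\theta_2=2\sigma\eta\mu/N^2$.*

*Proof:* See Appendix C. ■

*Comment 4:* In the setting of Comment 1 we have $\kappa_i=1/g_i'(q^*)>0$. So Theorems 1 and 3(i) contain Theorem 1 of [1]. By Proposition 1, case (iii) covers the integer-processor cost.

## IV. Sharpness of the hypotheses

If the gains are symmetric and all slopes lie between two positive constants, the prices follow an averaging iteration. They then converge however long the windows are [19]. Without convexity this fails, and the condition in Theorem 1(b) is the exact one.

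**Proposition 2:** *Let $B_k$ be positive integers with $\sum_k1/B_k<\infty$. There is a four-node system that satisfies (A1)–(A3), has continuous piecewise linear $\varphi_i$ and symmetric gains, and is connected over windows $(B_k)$, in which $D_1(t)$ has no limit.*

*Proof:* We allow negative loads and prices; translations make them positive. Write $x=D_1$, $y=D_2$ and $z=x+y$. For now let

$$\varphi_1(x)=x,\qquad\varphi_2(y)=-y,\qquad\varphi_3\equiv1,\qquad\varphi_4\equiv-1$$

on all of $\mathbb R$. We use the edges $\{1,2\},\{1,3\},\{1,4\}$, each with gain $1/4$. Edge $\{1,2\}$ alone changes $x$ by $-z/4$ and preserves $z$. Edge $\{1,3\}$ alone adds $(1-x)/4$ to both $x$ and $z$. The system is symmetric under negating all loads and exchanging nodes 3 and 4.

Choose $k_0$ such that $18/B_k\le1/64$ for $k\ge k_0$. Each window $k\ge k_0$ will consist of an upward sweep, a downward sweep, and idle steps. Number the sweeps $l=1,2,\dots$, and put $\beta_l=18/B_k$ when sweep $l$ belongs to window $k$. Then $\sum_l\beta_l<\infty$.

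An upward sweep starts with $x\in[-1,-1/2]$ and $z=-v_l$, where $\beta_l\le v_l\le1/32$. Use edge $\{1,2\}$ as many times as possible while keeping $1-x\ge4(v_l+\beta_{l+1})$. This takes between $1$ and $8/v_l$ steps, and it ends with

$$4(v_l+\beta_{l+1})\le1-x<4(v_l+\beta_{l+1})+v_l/4<1/2.$$

Then use edge $\{1,3\}$ once. Now $x\in[1/2,1]$ and $z=v_{l+1}$, where

$$\beta_{l+1}\le v_{l+1}<\beta_{l+1}+v_l/16\le1/32.\tag{5}$$

This is the mirror image of the starting condition, so a downward sweep can follow, ending with edge $\{1,4\}$. Each sweep lasts at most $9/\beta_l=B_k/2$ steps. Both sweeps therefore fit in the window, and together they use all three edges.

Before window $k_0$, use all three edges at every step. Such a step acts by the invertible map $(x,y)\mapsto\frac14(x-y,\,x+5y)$. We can thus choose the initial loads so that window $k_0$ begins with $x=-1$ and $z=-\beta_1$.

By (5), $\sum_lv_l<\infty$. Sweep $l$ changes $D_3$ or $D_4$ by $v_l+v_{l+1}$, so all loads stay in some interval $[-Y,Y]$ with $Y\ge1$. Keep each $\varphi_i$ on this interval and continue it with slope one, to the left until it equals $-Y$ and to the right until it equals $Y$. The trajectory is unchanged, and (A1)–(A3) hold with $u_i=1$ and $\eta=\sigma=1/4$. The load $x$ visits both $[-1,-1/2]$ and $[1/2,1]$ infinitely often. ■

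*Comment 5:* The gain bound cannot be relaxed either. With $\sigma=0$, two nodes with $\varphi_i(x)=x$ and $\eta=1$ swap their loads forever. On any fixed graph, suppose that $\eta u_id_i>1$ at some node $i$, and let $\varphi_i$ be linear with slope $u_i$. If node $i$ starts at price $q_-$ and its neighbors at $q_+$, then $D_i(1)>b_i$, where the cost need not even be defined.

## V. Conclusions

Under (A1)–(A3), IDC does not need convex or differentiable costs in order to converge. Convexity is still what guarantees an optimal limit, and without it long disconnections can prevent convergence. We do not know whether the exponent $2-1/N$ in Theorem 2 is optimal, or whether the factor $p^{N-1}$ can be made polynomial.

## Appendix A: Proof of Theorem 1

Fix a threshold $\lambda$, and let $J$ be $(\lambda,\infty)$ or $[\lambda,\infty)$. With $|\cdot|$ denoting Lebesgue measure, define

$$E_i^J(x)=\big|\{y\in[a_i,x]:\varphi_i(y)\in J\}\big|.$$

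This function is nondecreasing and 1-Lipschitz. Let $\Delta_i=E_i^J(D_i(t+1))-E_i^J(D_i(t))$, and define the *dissipation* at node $i$ by

$$r_i^J(t)=\sum_jw_{ij}(t)\big[(q_j(t)-\lambda)^+-(q_i(t)-\lambda)^+\big]-\Delta_i.\tag{6}$$

**Lemma 2:** *We always have $r_i^J(t)\ge0$. If $w_{ij}(t)>0$ and $\lambda$ lies strictly between $q_i(t)$ and $q_j(t)$, then*

$$r_i^J(t)\ge\sigma\eta\min\{|q_i(t)-\lambda|,\ |q_j(t)-\lambda|\}.$$

*Proof:* Put $x=D_i(t)$ and $\rho=|q_i-\lambda|/u_i$.

Suppose first that $q_i\notin J$. The sum in (6) then equals $F=\sum_jw_{ij}(q_j-\lambda)^+$. By (A2), any $y>x$ with $\varphi_i(y)\in J$ satisfies $y-x\ge\rho$. Hence $\Delta_i\le(\delta_i-\rho)^+$. By (A3),

$$\delta_i=\sum_jw_{ij}(q_j-\lambda)+(\lambda-q_i)\sum_jw_{ij}\le F+(1-\sigma)\rho.$$

So $r_i^J\ge F-(F-\sigma\rho)^+=\min\{F,\sigma\rho\}$.

Suppose next that $q_i\in J$. The sum in (6) equals $\delta_i+F$, where now $F=\sum_jw_{ij}(\lambda-q_j)^+$. By (A2), any $y<x$ with $\varphi_i(y)\notin J$ satisfies $x-y\ge\rho$. Hence $\Delta_i-\delta_i\le(-\delta_i-\rho)^+$. As above, $-\delta_i\le F+(1-\sigma)\rho$, and again $r_i^J\ge\min\{F,\sigma\rho\}$.

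For the second claim, note that in both cases $F\ge\eta|q_j-\lambda|$ and $1/u_i\ge w_{ij}\ge\eta$. ■

Let $E^J(t)=\sum_iE_i^J(D_i(t))$, which lies in $[0,R]$. Summing (6) over $i$ and using (2), we obtain

$$E^J(t)-E^J(t+1)=\sum_ir_i^J(t)\ge0,\qquad\sum_t\sum_ir_i^J(t)\le R.\tag{7}$$

We write $E_\lambda(t)$ for $E^{(\lambda,\infty)}(t)$.

**Lemma 3:** *There is a measurable function $n\ge0$ with $\int_{\mathbb R}n\le A$ and the following property. Whenever $n(\lambda)<\infty$, each $I_i$ splits into at most $2n(\lambda)+1$ intervals, single points allowed, on each of which $\varphi_i-\lambda$ has constant sign ($+$, $-$ or $0$).*

*Proof:* By (A2), the function $\tau_i(x)=2u_ix-\varphi_i(x)$ is strictly increasing, and $|\varphi_i(y)-\varphi_i(x)|\le|\tau_i(y)-\tau_i(x)|$. So $\varphi_i=\psi_i\circ\tau_i$, where $\psi_i$ extends to a 1-Lipschitz function on $[\tau_i(a_i),\tau_i(b_i)]$. This interval has length at most $2u_i(b_i-a_i)$.

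Banach's indicatrix theorem [20] states that, for a continuous function $\psi$ on a compact interval, $\int\#\psi^{-1}(\lambda)\,d\lambda$ equals the total variation of $\psi$. Hence $n(\lambda)=\sum_i\#\psi_i^{-1}(\lambda)$ has integral at most $A$. The required intervals are the preimages under $\tau_i$ of the points of $\psi_i^{-1}(\lambda)$ and of the intervals complementary to them. ■

**Step 1: the extreme prices converge.** Choose $\lambda>\liminf_tM(t)$ such that $n(\lambda)<\infty$ and $\lambda$ differs from all the countably many numbers $q_i(t)$. Almost every $\lambda>\liminf_tM(t)$ qualifies.

Whenever $M(t)<\lambda$, each $D_i(t)$ lies in one of the finitely many intervals of Lemma 3 on which $\varphi_i<\lambda$. On each such interval $E_i^{(\lambda,\infty)}$ is constant. So $E_\lambda(t)$ belongs to a fixed finite set for infinitely many $t$. Being nonincreasing, it is constant from some time $t_0$ on. By (7) and Lemma 2, for $t\ge t_0$ the prices at the two ends of every edge of $G(t)$ lie on the same side of $\lambda$.

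Suppose that $M(t)>\lambda$ at some $t\ge t_0$, and let $q_i(t)=M(t)$. Then $\delta_i(t)\le0$, so (A2) gives

$$q_i(t+1)\ge q_i(t)+u_i\delta_i(t)=\Big(1-u_i\sum_jw_{ij}(t)\Big)q_i(t)+u_i\sum_jw_{ij}(t)q_j(t).$$

The right side is a convex combination of prices above $\lambda$. Hence $M(t+1)>\lambda$, and by induction $M$ stays above $\lambda$ forever. This contradicts the choice of $\lambda$.

Therefore $\limsup_tM(t)\le\lambda$. Letting $\lambda$ decrease to $\liminf_tM(t)$ shows that $M(t)$ converges. Replacing $D_i$ by $-D_i$ and $\varphi_i(x)$ by $-\varphi_i(-x)$ preserves (1) and (A1)–(A3), so $m(t)$ converges as well.

**Step 2: the two limits agree.** By Step 1 it suffices to show that $\liminf_ts(t)=0$. Under (a), this follows from Lemma 1.

Under (b), let $\ell$ be a common Lipschitz constant and let $u=\min_iu_i$. Let $t_k$ be the first time in window $k$, and let $Q_k$ be the sum of $Q(t)$ over that window. In the union graph of the window, take a simple path from a node with price $M(t_k)$ to a node with price $m(t_k)$. For each edge of the path, choose a time in the window at which it is present.

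Telescoping bounds $s(t_k)$ by the price differences across these edges at the chosen times, plus the variation over the window of each price on the path. By Cauchy–Schwarz and (3),

$$s(t_k)\le\sqrt{NQ_k/\eta}+\ell\sum_i\sum_{t=t_k}^{t_k+B_k-1}|\delta_i(t)|\le\sqrt{NQ_k/\eta}+\ell\sqrt{NB_kQ_k/u}.$$

Since $\sum_kQ_k<\infty$, we get $\sum_ks(t_k)^2/B_k<\infty$. As $\sum_k1/B_k=\infty$, this forces $\liminf_ks(t_k)=0$.

In both cases, all prices tend to one number $q^*$.

**Step 3: the loads converge.** Suppose that $x'=\liminf_tD_i(t)$ is smaller than $x''=\limsup_tD_i(t)$. Since $\delta_i(t)\to0$, every point of $[x',x'']$ is a limit point of $D_i(t)$. So $\varphi_i=q^*$ at every continuity point in this interval. By (A2), $u_ix-\varphi_i(x)$ is monotone, so there are only countably many discontinuities. The continuous function

$$Z=E_i^{[q^*,\infty)}-E_i^{(q^*,\infty)}$$

therefore satisfies $Z(x'')-Z(x')=x''-x'>0$. It follows that $Z(D_i(t))$ does not converge.

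On the other hand, the sum in (6) is the same for both half-lines. Hence

$$Z(D_i(t+1))-Z(D_i(t))=r_i^{(q^*,\infty)}(t)-r_i^{[q^*,\infty)}(t).$$

By (7) these increments are absolutely summable, so $Z(D_i(t))$ converges. This contradiction completes the proof. ■

## Appendix B: Proof of Theorem 2

Since $s(t)\le W$, we may assume $\varepsilon\le W$. We first bound the size of $\mathcal T=\{t:\varepsilon<s(t)\le2\varepsilon\}$, which is finite by Lemma 1. Put $c=\sigma\eta/(3N)$.

**Step 1: charging times to thresholds.** For $t\in\mathcal T$, connectivity gives a pair with $w_{ij}(t)>0$ and $|q_i(t)-q_j(t)|\ge\varepsilon/N$. Let $\Lambda_t$ be the middle third of the interval between these two prices. For $\lambda\in\Lambda_t$, all prices at time $t$ are within $2\varepsilon$ of $\lambda$. Moreover, Lemma 2 and (7) give $E_\lambda(t)-E_\lambda(t+1)\ge c\varepsilon$.

Let $K(\lambda)$ be the number of $t\in\mathcal T$ with $\lambda\in\Lambda_t$. The values of $E_\lambda$ at these times are pairwise at least $c\varepsilon$ apart, and

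$$\#\mathcal T\le\frac{3N}{\varepsilon}\int_{q_-}^{q_+}K(\lambda)\,d\lambda,\qquad K(\lambda)\le\frac R{c\varepsilon}.\tag{8}$$

**Step 2: counting the available values.** Call $\lambda\in[q_-,q_+]$ *$H$-simple* if, for each $i$, the set $\{x\in I_i:|\varphi_i(x)-\lambda|\le2\varepsilon\}$ is covered by at most $H$ disjoint intervals on which $|\varphi_i-\lambda|\le3\varepsilon$. Put

$$\omega(\lambda)=\sum_i\big|\{x\in I_i:|\varphi_i(x)-\lambda|\le3\varepsilon\}\big|.$$

By Fubini's theorem, $\int_{\mathbb R}\omega=6\varepsilon R$.

Let $\lambda$ be $H$-simple, and number the intervals of each node from left to right. Every time counted by $K(\lambda)$ has an index vector, which records the interval containing each load. Two index vectors that occur cannot differ by a nonzero multiple of $(1,\dots,1)$. Otherwise one allocation would exceed the other in every coordinate, although both have total $D$. Shifting each vector until its smallest entry is $1$, we see that at most $NH^{N-1}$ vectors occur.

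Among allocations with the same index vector, $E_\lambda$ varies by at most $\omega(\lambda)$. The separation found in Step 1 now gives

$$K(\lambda)\le NH^{N-1}\Big(1+\frac{\omega(\lambda)}{c\varepsilon}\Big).$$

So the integral of $K$ over any measurable set of $H$-simple thresholds is at most $C_1H^{N-1}$, where $C_1=N(W+6R/c)$.

**Step 3: proof of (ii).** Here every $\lambda$ is $p$-simple, so (8) gives $\#\mathcal T\le3NC_1p^{N-1}/\varepsilon$. Summing this bound over the scales $\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves (ii).

**Step 4: proof of (i).** Define $\bar n(\lambda)=\varepsilon^{-1}\int_{\lambda-3\varepsilon}^{\lambda+3\varepsilon}n$, so that $\int\bar n\le6A$. By averaging, there are

$$\lambda^-\in(\lambda-3\varepsilon,\lambda-2\varepsilon),\qquad\lambda^+\in(\lambda+2\varepsilon,\lambda+3\varepsilon)$$

with $n(\lambda^-)+n(\lambda^+)\le\bar n(\lambda)$. Take the common refinement of the two partitions given by Lemma 3. It shows that $\{\lambda^-<\varphi_i<\lambda^+\}$ is a union of at most $2\bar n(\lambda)+1$ disjoint intervals.

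Let $X=(W/\varepsilon)^{1/N}\ge1$. The thresholds with $\bar n(\lambda)\le X$ are then $3X$-simple. The remaining thresholds have measure at most $6A/X$. Step 2 and the second bound in (8) give

$$\int_{q_-}^{q_+}K\le C_1(3X)^{N-1}+\frac{6AR}{cX\varepsilon}=C_2\,\varepsilon^{-1+1/N},$$

where $C_2$ depends only on $N,\sigma,\eta,W,R,A$. Hence $\#\mathcal T\le3NC_2\,\varepsilon^{-2+1/N}$. Summing over dyadic scales proves (i). ■

## Appendix C: Proof of Theorem 3

The limits exist by Theorem 1. Put $y_i=D_i(t)-D_i^*$, so that $\sum_iy_i=0$. Put $\bar q=(M(t)+m(t))/2$ and $e(t)=V(t)-\sum_ih_i(D_i^*)$. By (3) and the continuity of the $h_i$, we have $e(t)\ge0$.

**Step 1: a sufficient inequality.** Suppose that, for some $C>0$,

$$e(t)\le Cs(t)^2\quad\text{for all large }t.\tag{9}$$

Lemma 1 gives $e(t)-e(t+1)\ge\sigma\eta s(t)^2/(2N)$. Therefore $s(t)^2\le2Ne(t)/(\sigma\eta)$, and eventually

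$$e(t+1)\le\exp\Big(-\frac{\sigma\eta}{2NC}\Big)e(t).$$

Since $|\delta_i(t)|\le s(t)/u_i$, the convergence is exponential with $\theta_2=\sigma\eta/(4NC)$.

**Step 2: case (i).** Here $\varphi_i(D_i^*)=q^*$, and

$$y_i=\frac{q_i(t)-q^*}{\kappa_i}+o(\|y\|)=\frac{\bar q-q^*}{\kappa_i}+O(s(t))+o(\|y\|).$$

Summing over $i$ and using $\sum_i1/\kappa_i\ne0$, we get $\bar q-q^*=O(s(t))+o(\|y\|)$. Substituting back gives $\|y\|=O(s(t))$. By (4) at $x=D_i^*$, we have $e(t)\le\frac12\sum_iu_iy_i^2$, and (9) follows.

**Step 3: case (ii).** Let $S$ be the finite set of values and one-sided limits of the $\varphi_i$ at their break points.

Suppose that $q^*\in S$. Then each $D_i^*$ is either a break point or the unique solution of $\varphi_i=q^*$ in some piece. This leaves finitely many possibilities for $D$.

Suppose that $q^*\notin S$. Then every $D_i^*$ lies in a piece, and $D=\Gamma(q^*)$, where $\Gamma$ is the sum of the inverses of the $\varphi_i$ on those pieces. There are finitely many such functions $\Gamma$, each $C^1$ on an open interval. By Sard's theorem their critical values form a null set. For $D$ outside that set, $\sum_i1/\kappa_i=\Gamma'(q^*)\neq0$, so case (i) applies.

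**Step 4: case (iii).** For large $t$, the segment from $D_i(t)$ to $D_i^*$ contains no break point, except possibly $D_i^*$ itself. Integrating along it gives $h_i(D_i(t))-h_i(D_i^*)\le q_i(t)y_i-\mu y_i^2/2$. Hence

$$e(t)\le\sum_i\Big((q_i(t)-\bar q)y_i-\frac\mu2y_i^2\Big)\le\sum_i\frac{(q_i(t)-\bar q)^2}{2\mu}\le\frac{N}{8\mu}s(t)^2.$$

This is (9) with $C=N/(8\mu)$, which gives $\theta_2=2\sigma\eta\mu/N^2$. ■

## References

[1] R. Stanojevic, R. Shorten. "Distributed dynamic speed scaling". Proc. IEEE Infocom, 2010.

[2] Y. C. Ho, L. Servi, R. Suri. "A class of center-free resource allocation algorithms". Large Scale Systems, vol. 1, 1980.

[3] L. Xiao, S. Boyd. "Optimal scaling of a gradient method for distributed resource allocation". J. Optim. Theory Appl., vol. 129, 2006.

[4] H. Lakshmanan, D. P. de Farias. "Decentralized resource allocation in dynamic networks of agents". SIAM J. Optim., vol. 19, 2008.

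[5] T. T. Doan, A. Olshevsky. "Distributed resource allocation on dynamic networks in quadratic time". arXiv:1507.07850.

[6] A. Nedić, A. Olshevsky, W. Shi. "Improved convergence rates for distributed resource allocation". arXiv:1706.05441.

[7] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, D. Kovalev. "Decentralized optimization with coupled constraints". arXiv:2407.02020.

[8] L. Qin, Y. Pu. "On the convergence of a noisy gradient method for non-convex distributed resource allocation: saddle point escape". arXiv:2508.06922.

[9] P.-A. Absil, R. Mahony, B. Andrews. "Convergence of the iterates of descent methods for analytic cost functions". SIAM J. Optim., vol. 16, 2005.

[10] H. Attouch, J. Bolte, B. F. Svaiter. "Convergence of descent methods for semi-algebraic and tame problems". Math. Program., vol. 137, 2013.

[11] C. Cartis, N. I. M. Gould, Ph. L. Toint. "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems". SIAM J. Optim., vol. 20, 2010.

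[12] R. L. Pego. "Stabilization in a gradient system with a conservation law". Proc. Amer. Math. Soc., vol. 114, 1992.

[13] S. Park, R. L. Pego. "Convergence and non-convergence in a nonlocal gradient flow". arXiv:2308.04281.

[14] G. Andrews, J. M. Ball. "Asymptotic behaviour and changes of phase in one-dimensional nonlinear viscoelasticity". J. Differential Equations, vol. 44, 1982.

[15] A. Novick-Cohen, R. L. Pego. "Stable patterns in a viscous diffusion equation". Trans. Amer. Math. Soc., vol. 324, 1991.

[16] M. Helmers, M. Herrmann. "Hysteresis and phase transitions in a lattice regularization of an ill-posed forward-backward diffusion equation". arXiv:1610.05447.

[17] M. G. Crandall, A. Majda. "Monotone difference approximations for scalar conservation laws". Math. Comp., vol. 34, 1980.

[18] J. M. Ball, Y. Şengül. "Quasistatic nonlinear viscoelasticity and gradient flows". J. Dynam. Differential Equations, vol. 27, 2015.

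[19] L. Moreau. "Stability of multiagent systems with time-dependent communication links". IEEE Trans. Automat. Control, vol. 50, 2005.

[20] S. Banach. "Sur les lignes rectifiables et les surfaces dont l'aire est finie". Fund. Math., vol. 7, 1925.
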